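# Sharp Stability Thresholds for Identifying Randomly Switched First-Order ARX Systems from Sample Moments of the Regressor

Claude

*Autonomous unpublished manuscript*

**Summary.** The bias-corrected Veronese algorithm of Hojjatinia, Lagoa and Dabbene identifies a switched autoregressive exogenous system with $n$ hidden modes from finitely many sample moments. Its convergence conditions involve output moments of order $4n$. We ask how much instability this approach can tolerate. For any model orders, given excitation and known noise moments, we prove strong consistency when the regressor has bounded moments of some order above $2n-2$.

We then consider almost surely stable first-order systems with distinct poles, i.i.d. switching, a bounded i.i.d. input with a density, and Gaussian noise. For every such system, the algorithm is consistent if and only if the system is moment stable of order $2n-2$. For arbitrary functions of finitely many sample moments of the regressor, the worst-case threshold in this class is $n$. Moment stability of order $n$ suffices. No smaller order does, even if the switching sequence is revealed. Weighting the summands removes both thresholds.

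## 1 Introduction

Switched linear models describe processes that move among a few regimes. One regime may be unstable, as when a control loop opens because a packet is lost. Under random switching the system can still be almost surely stable. Its output then has occasional bursts and a power-law tail [1, 2].

When the mode is hidden, the algebraic approach [3, 4] multiplies the equations of the $n$ subsystems and finds the product in the null space of a Veronese matrix. Bounded noise can be handled by convex relaxation [5]. For long records with random noise, Hojjatinia, Lagoa and Dabbene [6] subtract the bias from the matrix and compute one singular vector. Their theorem for process noise restricts the variances and covariances of output monomials of degree up to $2n$. They verify its conditions for uniformly exponentially stable systems. Later work treats debiased moment matrices on general algebraic sets [7] and optimization methods for noisy inputs and outputs [8]. To our knowledge, the stability that the method needs has not been determined.

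Related problems suggest that it might need very little. For a single autoregression, least squares is strongly consistent wherever the poles lie [9]. With observed modes, identification is possible under mean-square stability [10].

We show that with hidden modes the requirement grows with $n$. For all model orders, given excitation and known noise moments, bounded moments of any order above $2n-2$ suffice (Theorem 1). For the first-order systems of Assumption 2 (distinct poles, i.i.d. switching and input, Gaussian noise) we find two exact thresholds.

- The algorithm of [6] is consistent exactly when the system is moment stable of order $2n-2$ (Theorem 2).
- Among all estimators based on finitely many sample moments of the regressor, the worst-case threshold is $n$ (Theorems 3 and 4). The lower bound is in total variation. It therefore covers Veronese matrices of every degree, every polynomial bias correction, and every way of extracting the coefficients.

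In this class the algorithm of [6] thus has the best possible threshold for two modes, and can be improved for three or more.

The closest earlier results concern particular statistics of heavy-tailed time series. Sample autocorrelations can have random limits [11], and Whittle's estimator for GARCH(1,1) is inconsistent without a fourth moment [12]. Theorem 2 is of this kind. Theorem 3 rules out all functions of the statistics at once, using a theorem on Gaussian polynomials due to Nourdin, Nualart and Poly [13, 14]. The weighting in Section 5 is a known remedy in other models [15, 16].

### 1.1 Paper Organization

Section 2 recalls the algorithm, and Section 3 gives its threshold. Section 4 treats general moment estimators, and Section 5 treats weighting. Section 6 gives examples and Section 7 concludes. The longer proofs are in the Appendix.

### 1.2 Notation

Throughout, $n\ge2$. A polynomial $f$ is identified with its coefficient vector, whose Euclidean norm is $|f|$. A form is a homogeneous polynomial. The second smallest eigenvalue is $\lambda_2$, and $d_{TV}$ is total variation distance. The constants $c,C>0$ do not depend on the sample size $N$ and may change from line to line.

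## 2 The Bias-Corrected Algorithm: A Review

Consider the switched autoregressive exogenous (SARX) system

$$y_k=\theta_{\delta_k}^\top z_k+\epsilon_k,\qquad z_k=(y_{k-1},\dots,y_{k-n_a},u_{k-1},\dots,u_{k-n_b})^\top, \tag{1}$$

with hidden mode $\delta_k\in\{1,\dots,n\}$ and a deterministic initial condition. The form $p(y,z)=\prod_{i=1}^n(y-\theta_i^\top z)$ vanishes at every $r_k=(y_k-\epsilon_k,z_k)$. Let $\nu_n$ list the monomials of degree $n$, starting with $y^n$, and put

$$G_N=\sum_{k=1}^N\nu_n(r_k)\nu_n(r_k)^\top,\qquad \langle f,g\rangle=f^\top G_Ng,\qquad \|f\|^2=\langle f,f\rangle .$$

Then $G_Np=0$, but $G_N$ cannot be computed from the data.

Let $H_j$ be the polynomial with $\mathbb E H_j(w+\epsilon_k)=w^j$ for all $w$. Write $f^H$ for the result of replacing each $y^j$ in $f$ by $H_j(y)$. Up to the factor $1/N$, the matrix used in [6] is that of the bilinear form

$$Q_N(f,g)=\sum_{k=1}^N(fg)^H(y_k,z_k).$$

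We have $H_j(w+\epsilon)=\sum_m\binom jm w^{j-m}H_m(\epsilon)$, and $\mathbb EH_m(\epsilon_k)=0$ for $m\ge1$. Hence

$$Q_N(f,g)=\langle f,g\rangle+\sum_{k=1}^N\sum_{m=1}^{2n}\frac{H_m(\epsilon_k)}{m!}\,\partial_y^m(fg)(r_k). \tag{2}$$

**Algorithm 1** (SARX identification [6]).

*Step 1.* Form $Q_N$.

*Step 2.* Find a unit singular vector $\hat p_N$ for its smallest singular value.

*Step 3.* Recover the subsystems from $\hat p_N$.

We call the algorithm *consistent* if $\operatorname{dist}(\hat p_N,\mathbb Rp)\to0$ in probability, and *strongly consistent* if this holds almost surely (a.s.).

## 3 The Stability Threshold of the Algorithm

### 3.1 A Sufficient Condition

**Assumption 1.**

a. The $\epsilon_k$ are i.i.d., their first $2n$ moments are known, and $\mathbb E\epsilon_k^{4n}<\infty$.

b. Each $\epsilon_k$ is independent of $(\delta_j,u_{j-1},\epsilon_{j-1})_{j\le k}$.

c. For some $L$, almost surely,
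$$\liminf_N\lambda_2\Big(\frac1N\sum_{k\le N,\ |z_k|\le L}\nu_n(r_k)\nu_n(r_k)^\top\Big)>0.$$

Part b allows feedback and state-dependent switching. Part c is the excitation condition: the samples of moderate size determine $p$.

**Theorem 1.** *Let Assumption 1 hold, and let $\sup_k\mathbb E|z_k|^q<\infty$ for some $q>2n-2$. Then Algorithm 1 is strongly consistent.*

**Proof:** See Appendix A.1.

**Corollary 1.** *Let Assumption 1 hold, with a bounded input and switching independent of the noise. Suppose that the companion matrices $\mathbf A_i$ of the subsystems satisfy*
$$\mathbb E\|\mathbf A_{\delta_k}\cdots\mathbf A_{\delta_{j+1}}\|_{\rm op}^{2n-2}\le C\rho^{k-j}\qquad(k>j)$$
*for some $\rho<1$. Then Algorithm 1 is strongly consistent.*

**Proof:** The norm of the product is at most $C^{k-j}$. Exponential decay therefore persists for an exponent $q$ slightly above $2n-2$. Minkowski's inequality bounds $\mathbb E|z_k|^q$, and Theorem 1 applies. ∎

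### 3.2 The Converse

**Assumption 2.** The system is $y_k=a_{\delta_k}y_{k-1}+b_{\delta_k}u_{k-1}+\epsilon_k$ with $y_0=0$, and:

a. The switching, the input and the noise are mutually independent i.i.d. sequences.

b. $\mathbb P(\delta_k=i)=\pi_i>0$, the poles $a_1,\dots,a_n$ are distinct, and $\sum_i\pi_i\log|a_i|<0$.

c. The input is bounded and has a known density.

d. $\epsilon_k\sim N(0,\sigma^2)$, with $\sigma>0$ known.

The inequality in part b means almost sure stability. Define the *stability index*

$$\kappa=\sup\Big\{q>0:\ \sum_i\pi_i|a_i|^q<1\Big\}\in(0,\infty].$$

The system is *moment stable of order $q$* when $q<\kappa$. The index is finite exactly when some $|a_i|>1$, and then $\sum_i\pi_i|a_i|^\kappa=1$.

**Theorem 2.** *Let Assumption 2 hold, and let $\hat p_{N,1}$ be the coefficient of $y^n$ in $\hat p_N$.*

*(a) If $\kappa>2n-2$, Algorithm 1 is strongly consistent.*

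*(b) If $\kappa=2n-2$, then $\liminf_N\mathbb P(|\hat p_{N,1}|\le\eta)>0$ for every $\eta>0$.*

*(c) If $\kappa<2n-2$, then $\hat p_{N,1}\to0$ in probability.*

*Consequently, Algorithm 1 is consistent if and only if $\sum_i\pi_i|a_i|^{2n-2}<1$.*

**Proof:** See Appendix A.3.

The exponent has a simple origin. The largest output has size $N^{1/\kappa}$, so the error of $Q_N$ in the direction $p$ has size $N^{(2n-2)/\kappa}$. The diagonal entry for $u^n$ has size only $N$. Below the threshold, the true direction is no longer the smallest one. If the estimate is scaled to have first entry one, as in [6], then in case (c) it diverges in probability.

## 4 The Stability Threshold for Sample Moments

### 4.1 Problem Statement and Lower Bound

Let $S_{N,D}$ be the vector of all sums

$$\sum_{k=1}^Ny_k^\alpha\,y_{k-1}^\beta\,u_{k-1}^\gamma,\qquad\alpha+\beta+\gamma\le D .$$

Algorithm 1 is a function of $S_{N,2n}$.

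**Problem 1.** Under Assumption 2, which order of moment stability guarantees that the pairs $(a_i,b_i)$ can be estimated consistently from $S_{N,D}$ for some fixed $D$?

For the lower bound we also reveal the poles, the mode probabilities, the input and the switching sequence. Let $\mathcal L_{N,b}$ be the joint law of $(S_{N,D},u,\delta)$ when the gain vector is $b$. Put

$$P(y,x)=\prod_i(y-a_ix),\qquad P'(a)=\partial_yP(a,1),\qquad\bar a=\frac1n\sum_ia_i .$$

**Theorem 3.** *Let Assumption 2 hold with nonzero poles and finite, non-integer $\kappa$. Fix $D\ge1$ and $\eta>0$.*

*(a) Let $\kappa<1$. For every $\sigma$, every $b$, and all $b'$ sufficiently close to $b$,*
$$\limsup_N d_{TV}(\mathcal L_{N,b},\mathcal L_{N,b'})\le\eta .$$

*(b) Let $\kappa<n$, and suppose that for some $h\in\{-1,1\}^n$,*

$$\pi_ih_i\ \propto\ \begin{cases}1/P'(a_i),&n\text{ even},\\ (a_i-\bar a)/P'(a_i),&n\text{ odd}.\end{cases} \tag{3}$$

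*Then, for all sufficiently large $\sigma$,*
$$\limsup_N d_{TV}(\mathcal L_{N,h},\mathcal L_{N,-h})\le\eta .$$
*Equivalently, this bound holds at any fixed $\sigma$ for the gains $\pm th$ with $t>0$ sufficiently small.*

**Proof:** See Appendix A.5.

Taking $\eta<1$ shows that no function of $S_{N,D}$ is consistent at both gain vectors.

Systems satisfying (3) exist for every $n\ge2$ and every non-integer $\kappa\in(0,n)$. Choose distinct positive poles, none equal to their average, and define $\pi$ and $h$ by (3). A common positive rescaling of the poles preserves (3), so we can arrange $\sum_i\pi_ia_i^\kappa=1$. Jensen's inequality then gives $\sum_i\pi_i\log a_i<0$. Hence no order below $n$ answers Problem 1.

### 4.2 An Algorithm That Attains the Threshold

Let $\psi_0,\psi_1$ be the polynomials of degree at most $n$ such that $\mathbb E[\psi_l(u_k)u_k^j]=\mathbf 1\{j=l\}$ for $0\le j\le n$. Let $(y,x,v)$ have the stationary law of $(y_k,y_{k-1},u_{k-1})$. Let $g(y,x)$ be a form of degree $m$ whose degree in $y$ is at most $n$. Conditioning on $x$ and the mode gives

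$$\mathbb E\big[g^H(y,x)\psi_l(v)\big]=\mathbb E[x^{m-l}]\sum_i\pi_ib_i^l\,\partial_y^lg(a_i,1),\qquad l=0,1, \tag{4}$$

whenever the expectations exist. The next algorithm obtains the poles from the bursts and the remaining parameters from (4).

**Algorithm 2** (First-order identification with heavy tails).

*Step 1.* If $\sum_ky_{k-1}^{2n}\le N^{1+1/n}$, run Algorithm 1 and stop.

*Step 2.* Minimize $\sum_k\hat P(y_k,y_{k-1})^2$ over forms $\hat P$ of degree $n$ whose $y^n$ coefficient is one. Estimate the poles by the roots of $\hat P(\cdot,1)$.

*Step 3.* Insert these poles and sample averages in (4). Solve for $\pi_i$ and $\pi_ib_i$, using these forms:

- for $l=0$, the forms $y^jx^{m-j}$ with $0\le j<n$, where $m\in\{n-1,n\}$ is even;
- for $l=1$ and $n$ odd, the forms $y^jx^{n-j}$ with $1\le j\le n$;
- for $l=1$ and $n$ even, the forms $y^jx^{n-1-j}$ with $1\le j<n$, together with $x\hat P$.

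**Theorem 4.** *Let Assumption 2 hold with $\sum_i\pi_i|a_i|^n<1$. Then Algorithm 2, which uses only $S_{N,2n+1}$, converges in probability to the pairs $(a_i,b_i)$, up to their order.*

**Proof:** See Appendix A.6.

## 5 Removing the Thresholds by Weighting

The information that is missing from the sample moments is still present in the data. It can be kept in a matrix of the same size.

**Proposition 1.** *Multiply the $k$th summand of $Q_N$ by $(1+|z_k|^2)^{-n}$. Under Assumption 1, the resulting version of Algorithm 1 is strongly consistent, with error $O_P(N^{-1/2})$. In particular, this holds under Assumption 2 for every $\kappa>0$.*

**Proof:** Let $Q^w,G^w$ be the weighted matrices. By (2), the entries of $Q^w-G^w$ are martingales whose increments have bounded conditional variance. Thus $e_N=\|Q^w-G^w\|_{\rm op}$ is $o(N)$ a.s. and is $O_P(\sqrt N)$.

Since $G^wp=0$, the smallest singular value of $Q^w$ is at most $e_N$. Therefore $|G^w\hat p_N|\le2e_N$, and the error is at most $2e_N/\lambda_2(G^w)$. Assumption 1.c gives $\liminf\lambda_2(G^w)/N>0$. Appendix A.2 shows that Assumption 2 implies Assumption 1. ∎

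## 6 Examples

**Example 1.** The test system of [6] has $(a_1,b_1)=(0.3,1)$ and $(a_2,b_2)=(-0.5,-1)$. Place it under Assumption 2 with $\pi_1=\pi_2=\frac12$, and let $a_1$ vary in $(0,2)$. Condition (3) holds with $h=b$. The theorems give the following.

| Range of $a_1$ | Conclusion |
|---|---|
| $a_1<1$ | The system is uniformly exponentially stable, as required in [6, Corollary 1]. |
| $a_1<\sqrt7/2$ | Algorithm 1 is strongly consistent. |
| $\sqrt7/2\le a_1<2$ | Algorithm 1 is inconsistent at every noise level. |
| $\sqrt7/2<a_1<3/2$ | For each $D$ and large $\sigma$, $S_{N,D}$ cannot reliably distinguish $b$ from $-b$. |
| $3/2<a_1<2$ | For each $D$ and $\sigma$, no function of $S_{N,D}$ is consistent throughout a neighborhood of $b$. |
| $a_1<2$ | The weighted algorithm has error $O_P(N^{-1/2})$. |

**Example 2.** Take three equally likely modes with poles $0$, $0.5$ and $1.4$. Then $\sum_i\pi_i|a_i|^3\approx0.96$ and $\sum_i\pi_i|a_i|^4\approx1.30$, so $3<\kappa<4$. Algorithm 1 fails although the system is mean-square stable. Algorithm 2 is consistent.

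## 7 Concluding Remarks

Under Assumption 2, the algorithm of [6] needs moment stability of order exactly $2n-2$. The best use of sample moments of the regressor has worst-case threshold $n$. Weighted moments need only almost sure stability.

Theorem 3 does not cover the boundary $\kappa=n$ or moments involving longer lags. We have not characterized consistency system by system for higher orders or for Markov switching.

## Appendix

### A.1 Proof of Theorem 1

Take $g=f$ in (2) and apply Leibniz's rule. The terms in which both factors are differentiated have degree at most $2n-2$ in $r_k$. Their matrix entries are martingales with increments bounded in $L^s$, where $s=\min\{2,q/(2n-2)\}>1$. By Chow's strong law, they contribute $o(N)|f|^2$ a.s.

Each remaining term is a constant multiple of a coefficient of $f$ times $f^\top M_N$, where $M_N=\sum_{k\le N}\nu_n(r_k)\xi_k$. Here $\xi_k$ is a martingale difference with conditional variance at most $C(1+|z_k|)^{2n-2}$.

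We use the recursion of Lai and Wei [17]. Put $X_k=M_k^\top(I+G_k)^{-1}M_k$ and $\ell_k=\log\det(I+G_k)$. Conditioning on everything that precedes $\epsilon_k$ gives

$$\mathbb E[X_k\mid\text{past}]\le X_{k-1}+C(1+|z_k|)^{2n-2}(\ell_k-\ell_{k-1}).$$

Choose $(2n-2)/q<\gamma'<\gamma<1$. By Borel–Cantelli, $(1+|z_k|)^{2n-2}\le k^{\gamma'}$ eventually, so $\ell_k=O(\log k)$. Summation by parts gives $\sum_kk^{\gamma'-\gamma}(\ell_k-\ell_{k-1})<\infty$. By the Robbins–Siegmund almost supermartingale theorem, $X_k/k^\gamma$ converges a.s. Hence $X_N=o(N)$.

Since $|f^\top M_N|^2\le X_N(|f|^2+\|f\|^2)$, there are $\eta_N\to0$ a.s. such that

$$(1-\eta_N)G_N-\eta_NNI\ \preceq\ Q_N\ \preceq\ (1+\eta_N)G_N+\eta_NNI .$$

The smallest eigenvalue of $Q_N$ therefore has modulus at most $\eta_NN$. So $|Q_N(\hat p_N,\hat p_N)|\le\eta_NN$, which gives $\|\hat p_N\|^2=o(N)$. Assumption 1.c completes the proof. ∎

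### A.2 Large Excursions

Assumption 2 holds from now on. Write

$$x_k=y_{k-1},\quad v_k=u_{k-1},\quad A_k=a_{\delta_k},\quad B_k=b_{\delta_k},\quad\omega_k=(\delta_k,v_k,\epsilon_k).$$

The recursion has a stationary ergodic solution. Both there and in our model, $y_1$ has a positive density. Time averages therefore have the same almost sure limits in the two models.

The stationary pair $(x,v)$ has a density. So, for large $L$, a form of degree $n$ that vanishes a.s. at $r_k$ on $\{|z_k|\le L\}$ vanishes on all $n$ planes and is a multiple of $p$. This verifies Assumption 1. Minkowski's inequality also gives $\sup_k\mathbb E|y_k|^q<\infty$ for $1\le q<\kappa$.

For the rest of this subsection let $\kappa<\infty$. Put

$$Y=N^{1/\kappa},\qquad R_1=1,\qquad R_{k+1}=|A_k|R_k+1+|\epsilon_k| .$$

Then $1+|x_k|\le CR_k$. The next lemma is a weak form of the Kesten–Goldie estimate [1, 2]. We include a proof that allows zero poles and lattice distributions.

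**Lemma 1.** *For all $k$ and $t>0$, $\mathbb P(R_k>t)\le Ct^{-\kappa}$.*

**Proof:** Let $\Pi_j=|A_1\cdots A_j|$. Then $R_k$ is stochastically dominated by $R=\sum_{j\ge0}\Pi_j(1+|\epsilon_{j+1}|)$. Since $\Pi_j^\kappa$ is a martingale, $\mathbb P(\sup_j\Pi_j>t)\le t^{-\kappa}$.

For $m\ge0$, let $Z_m$ be the sum of $1+|\epsilon_{j+1}|$ over those $j$ with $e^{-m-1}t<\Pi_j\le e^{-m}t$. This band is visited with probability at most $(e^{m+1}/t)^\kappa$. Given a first visit, it is occupied $l$ steps later with probability at most $\mathbb P(\Pi_l>1/e)\le C\rho^l$, where $\rho=\mathbb E|A_1|^{\kappa/2}<1$.

Fix $q>\max(\kappa,1)$. Minkowski's inequality gives $\|Z_m\|_{L^q}\le C(e^m/t)^{\kappa/q}$. Thus

$$\big\|R\,\mathbf 1\{\sup\nolimits_j\Pi_j\le t\}\big\|_{L^q}\le\sum_me^{-m}t\,\|Z_m\|_{L^q}\le Ct^{1-\kappa/q}.$$

Apply Markov's inequality. ∎

It follows that $\max_{k\le N+1}R_k=O_P(Y)$. Truncation at a large multiple of $Y$ then gives

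$$\sum_{k\le N+1}R_k^q=\begin{cases}O_P(N),&q<\kappa,\\ O_P(N\log N),&q=\kappa,\\ O_P(Y^q),&q>\kappa.\end{cases} \tag{5}$$

By Lenglart's inequality, a martingale whose $k$th increment has conditional variance at most $CR_k^{2j}$ is, at time $N$,

$$O_P\big(\sqrt{N\log N}+Y^j\big). \tag{6}$$

The logarithm is needed only if $2j=\kappa$.

Next we locate large outputs. Fix $K\ge1$ and $\varrho>0$. Starting at time 1, take $K$ consecutive intervals of length $\lfloor N/(2K)\rfloor$. Let $T_i$ be the first $T$ in interval $i$ such that $|A_{j+1}\cdots A_T|\ge\varrho Y$ for some $j<T$ in that interval. If there is none, let $T_i$ be its last point. Let $\mathcal E$ be the event that all $K$ searches succeed.

**Lemma 2.**

*(a) $\liminf_N\mathbb P(\mathcal E)\ge\big(1-\exp(-c\varrho^{-\kappa}/K)\big)^K$, with $c$ independent of $\varrho$ and $K$.*

*(b) On $\mathcal E$, given $\delta$, $u$ and the outputs before interval $i$, the variable $y_{T_i}$ is Gaussian with standard deviation at least $\sigma\varrho Y$.*

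*(c) The variables $\omega_{T_i+1},\omega_{T_i+2},\dots$ are i.i.d. and independent of the past up to $T_i$. For every $q$,*
$$\sum_{k>T_i+1}|A_{T_i+2}\cdots A_{k-1}|\,(1+|\epsilon_k|)^q=O_P(1).$$

**Proof:** Multiply successive $|A_k|$ until the product leaves $(\frac12,\varrho Y)$, and then restart. Optional stopping gives

$$1\le2^{-\kappa}+\big(\varrho Y\max\nolimits_i|a_i|\big)^\kappa\,\mathbb P(\text{exit upward}).$$

Each cycle thus succeeds with probability at least $c\varrho^{-\kappa}/N$. The cycles are i.i.d., and their lengths have exponential tails uniformly in $N$ and $\varrho$. Each interval therefore contains at least $cN/K$ cycles with probability tending to one. The intervals are independent, which proves (a).

For (b), the coefficient of $\epsilon_j$ in $y_{T_i}$ is $A_{j+1}\cdots A_{T_i}$. Part (c) holds because $T_i$ is a stopping time and the products decay exponentially a.s. ∎

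We record three consequences.

- For fixed $K$, the ratios $|y_{T_i}|/Y$ all lie in a fixed compact subset of $(0,\infty)$ with limiting probability as close to one as we wish, for suitable $\varrho$.
- For every $\varrho$, they all exceed $\varrho$ with probability bounded away from zero.
- Lemma 2 also applies to the stationary solution and gives $N\,\mathbb P(|x|\ge Y)\ge c$ for large $N$. Hence $\mathbb E|x|^\kappa=\infty$.

### A.3 Proof of Theorem 2

Part (a) follows from Theorem 1. Now let $\kappa\le2n-2$, so that $Y^{2n-2}\ge N$.

Let $W$ be the space of forms of degree $n$ in $(y,x,v)$ with no $y^n$ term. Let $W_j$ be the span of its monomials of degree $j$ in $(y,x)$. For $f=\sum_jf_j$ with $f_j\in W_j$, put

$$|f|_*^2=N|f|^2+\sum_jY^{2j}|f_j|^2 .$$

The $O_P$ and $o_P$ bounds below are uniform in the polynomials involved.

**Step 1: $|f|_*=O_P(\|f\|)$ on $W$.** Since $p\notin W$, excitation gives $\|f\|^2\ge cN|f|^2$ eventually.

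For the second term, write $Y^jf_j=x^jv^{n-j}g_j(y/x)$, where $\deg g_j\le n-1$. Consider the times $k=T_i+1$, on the event that all $X_k=x_k/Y$ lie in a compact set not containing zero. At these times

$$f(r_k)=X_k^n\sum_j(v_k/X_k)^{n-j}g_j(A_k)+O\Big(Y^{-1}\sum_j|g_j|\Big).$$

By Lemma 2(c), for large $K$ each mode occurs at $n+1$ or more of these times with high probability. Each $v_k$ has a density and is independent of the past. So the $K$ ratios $v_k/X_k$ are also separated by a fixed small distance with high probability.

Inverting Vandermonde matrices bounds all the values $g_j(a_i)$ by $C\|f\|+CY^{-1}\sum_j|g_j|$. These values determine the $g_j$, because the $n$ poles are distinct. Hence $\sum_j|g_j|\le C\|f\|$ with probability as close to one as we wish.

**Step 2: the entries of $Q_N$.** Let

$$\beta_k=\partial_yp(r_k)=P'(A_k)x_k^{n-1}+O(R_k^{n-2}).$$

Each derivative in (2) lowers the degree in $(y,x)$ by one, and $p(r_k)=0$. Applying (6) entry by entry gives, for $f,g\in W$,

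$$\begin{aligned}
Q_N(f,g)&=\langle f,g\rangle+o_P(|f|_*|g|_*),\\
Q_N(p,f)&=\sum_k\epsilon_k\beta_kf(r_k)+o_P(Y^{n-1}|f|_*)=O_P(Y^{n-1}|f|_*),\\
Q_N(p,p)&=\sum_k(\epsilon_k^2-\sigma^2)\beta_k^2+o_P(Y^{2n-2}).
\end{aligned} \tag{7}$$

If $2j<\kappa$, then $Y^j=o(\sqrt N)$, and (6) also gives

$$Q_N(p,f)=o_P\big(Y^{n-1}\sqrt N|f|\big),\qquad f\in W_j. \tag{8}$$

By Step 1 and (7), the restriction $Q_W$ of $Q_N$ to $W$ is positive definite with probability tending to one. Define $w\in W$ by $Q_N(w,f)=Q_N(p,f)$ for all $f\in W$. Taking $f=w$ shows that $\|w\|=O_P(Y^{n-1})$.

Let $J$ be the orthogonal projection of $\mathbb R^N$ onto $\{(f(r_k))_k:f\in W\}$. The Schur complement $s=Q_N(p-w,p-w)$ satisfies

$$s=\sum_k(\epsilon_k^2-\sigma^2)\beta_k^2-\big|J(\epsilon_k\beta_k)_k\big|^2+o_P(Y^{2n-2}). \tag{9}$$

**Step 3: $N|w|^2=o_P(Y^{2n-2})$.** Put $W^-=\bigoplus_{2j<\kappa}W_j$ and $W^+=\bigoplus_{2j\ge\kappa}W_j$.

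On some mode, a nonzero $g\in W^+$ has degree at least $\kappa/2$ in $x$. Its stationary second moment is therefore infinite. Truncation, the ergodic theorem and compactness of the unit sphere give

$$N|g|^2=o_P(\|g\|^2),\qquad g\in W^+. \tag{10}$$

For $f\in W^-$ and $g\in W^+$,

$$|\langle f,g\rangle|\le C_LN|f||g|+\Big(\sum_{|x_k|>L}f(r_k)^2\Big)^{1/2}\|g\| .$$

Elements of $W^-$ have finite stationary second moments. Letting $N\to\infty$ and then $L\to\infty$ shows that $\langle f,g\rangle=o_P(\|f\|\|g\|)$.

Write $w=w^-+w^+$. By this near orthogonality, both $\|w^\pm\|$ are $O_P(Y^{n-1})$. Equation (10) then handles $w^+$. For $w^-$, the identity $Q_N(w,w^-)=Q_N(p,w^-)$, together with (7) and (8), gives $\|w^-\|^2=o_P(Y^{n-1})\|w^-\|$. Since $N|w^-|^2\le C\|w^-\|^2$, the claim follows.

**Step 4: $s$ is not small.** Apply Lemma 2 with $K=\dim W+1$ and put $k_i=T_i+1$. Let tildes denote quantities computed from the trajectory in which $\epsilon_{k_1},\dots,\epsilon_{k_K}$ are replaced by zero. Lemma 2(c) gives

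$$\sum_k|x_k-\tilde x_k|(1+\epsilon_k^2)=O_P(1).$$

Also $\max_k(|x_k|+|\tilde x_k|)=O_P(Y)$. So each leading sum in (7) of degree $d$ in $x_k$ changes by only $O_P(Y^{d-1})$ when $x_k$ is replaced by $\tilde x_k$. By Step 1, equation (9) remains true with $\tilde\beta_k$ and $\tilde J$ in place of $\beta_k$ and $J$.

Condition on $\delta$, $u$ and all the other noise terms. The modified main term of (9) is a quadratic polynomial in the independent Gaussian variables $\epsilon_{k_i}$. The coefficient of $\epsilon_{k_i}^2$ is $\tilde\beta_{k_i}^2(1-\tilde J_{k_ik_i})$. Since $\operatorname{tr}\tilde J\le K-1$, one such coefficient is at least $\alpha=K^{-1}\min_i\tilde\beta_{k_i}^2$. The conditional probability that the polynomial lies in $[-t,t]$ is therefore at most $C\sqrt{t/\alpha}$.

Every $P'(a_i)$ is nonzero, so

$$\alpha/Y^{2n-2}\ge c\min_i|y_{T_i}/Y|^{2n-2}-o_P(1).$$

The first two consequences of Lemma 2 now give

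$$Y^{2n-2}/|s|=O_P(1),\qquad\liminf_N\mathbb P\big(|s|\ge MY^{2n-2}\big)>0\ \text{ for every }M. \tag{11}$$

**Step 5: the singular vector.** Put $p_*=p-w$. Its first entry is one. Pad $Q_W^{-1}$ with a zero first row and column. Block inversion gives

$$Q_N^{-1}=Q_W^{-1}+s^{-1}p_*p_*^\top .$$

The input is bounded, so $Q_N(v^n,v^n)\le C_0N$ for a deterministic $C_0$. Hence $\|Q_W^{-1}\|_{\rm op}\ge1/(C_0N)$.

Let $\zeta=C_0N|p_*|^2/|s|$. If $\zeta\le\frac12$, then $\|Q_N^{-1}\|_{\rm op}\ge1/(2C_0N)$. The vector $\hat p_N$ is the image under $Q_N^{-1}$ of a vector of length $1/\|Q_N^{-1}\|_{\rm op}$. The first row of $Q_N^{-1}$ is $p_*^\top/s$, so

$$|\hat p_{N,1}|\le\frac{|p_*|}{|s|\,\|Q_N^{-1}\|_{\rm op}}\le2\zeta .$$

By Step 3 and (11), $\zeta\le2C_0|p|^2N/|s|+o_P(1)$. If $\kappa<2n-2$, this tends to zero in probability, which proves (c). If $\kappa=2n-2$, the second part of (11) proves (b). ∎

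### A.4 Polynomials in Gaussian Variables

Let $\Psi$ be a nonzero polynomial of degree at most $D$ in finitely many independent $N(0,\sigma^2)$ variables. The constants below do not depend on the number of variables. The Carbery–Wright inequality [18] states that

$$\mathbb P\big(|\Psi|\le\eta\|\Psi\|_{L^2}\big)\le C\eta^{1/D}. \tag{12}$$

The Hermite expansion gives, for every multi-index $\alpha\ne0$,

$$\operatorname{Var}\Psi\le\sigma^2\,\mathbb E|\nabla\Psi|^2\le D\operatorname{Var}\Psi,\qquad\mathbb E(\partial^\alpha\Psi)^2\le C\operatorname{Var}\Psi . \tag{13}$$

For a vector $V$ of such polynomials, let $\Gamma(V)=(\nabla V_i\cdot\nabla V_j)_{i,j}$.

**Theorem 5** ([13, 14]). *Let $V_j$ be vectors of fixed dimension whose entries are Gaussian polynomials of uniformly bounded degree. If $V_j$ converges in law and $\inf_j\mathbb E\det\Gamma(V_j)>0$, then it converges in total variation.*

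**Lemma 3.** *Fix the dimension and the degree. For all $\beta,\eta>0$ there is $\gamma>0$ such that*
$$\mathbb E|V|^2\le1/\beta,\qquad\mathbb E\det\Gamma(V)\ge\beta,\qquad\mathbb E|U-V|^2\le\gamma$$
*imply $d_{TV}(U,V)\le\eta$.*

**Proof:** Otherwise take counterexamples with $\gamma\to0$. Along a subsequence, $U$ and $V$ converge in law to the same limit. By (13) and hypercontractivity, $\mathbb E\det\Gamma(U)\ge\beta/2$ eventually. Theorem 5 applies to both sequences, a contradiction. ∎

We use these facts conditionally on $(\delta,u)$, with gradients taken in $(\epsilon_1,\dots,\epsilon_N)$. By (12), an $O_P$ or $o_P$ bound for a polynomial also holds for its conditional $L^2$ norm. By (13), it then holds for its gradient.

### A.5 Proof of Theorem 3

We normalize the sample moments, show that a small change of gains moves them little, and show that the noise smooths their law in every direction.

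**Step 1: a basis of statistics.** For a polynomial $f(y,x,v)$, define its *growth degree*

$$d(f)=\max_i\ \deg_x f(a_ix+e,x,v).$$

Let $m$ be the degree of $f$ in $(y,x)$, and let $f_{\rm top}$ be its part of that degree. If $a_i$ is a root of multiplicity $m_i$ of $f_{\rm top}(\cdot,1,v)$ over $\mathbb R(v)$, then $f(a_ix+e,x,v)$ contains $x^{m-m_i}e^{m_i}$. Since $\sum_im_i\le m$, we obtain:

- if $m<n$, then $d(f)=m$;
- if $m=n$, then $d(f)\ge n-1$, with equality only if $f_{\rm top}=P(y,x)\psi(v)$;
- if $m>n$, then $d(f)\ge m-\lfloor m/n\rfloor\ge n$.

Work in the space of polynomials of total degree at most $D$. Let $\mathcal Z$ be the subspace of those of the form $g(y)-g(x)+\psi(v)$. Their sums along the trajectory are determined by $y_N$ and the input.

Choose a basis $f_1,\dots,f_M$ modulo $\mathcal Z$, adapted to the filtration by growth degree, and put $d_l=d(f_l)$. Adapted means that a nontrivial combination of the $f_l$ with $d_l=d$ cannot be reduced below growth degree $d$ by adding an element of $\mathcal Z$. Polynomials of growth degree zero depend only on $v$, so every $d_l\ge1$.

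**Step 2: fluctuations.** Drive the systems with all gain vectors $b$ by the same $\omega_k$. Let $\Phi(x,\omega;b)$ be, for each mode, a polynomial in $(x,v,\epsilon,b)$ of degree at most $d$ in $x$. Let $\mu(b)$ be its stationary mean if $d<\kappa$, and zero if $d>\kappa$. Put

$$U(b)=\sum_{k\le N}\Phi(x_k,\omega_k;b)-N\mu(b),\qquad\tau_d=\max(\sqrt N,Y^d).$$

We claim that, with probability bounds uniform over $b,b'$ in a bounded set,

$$U(b)=O_P(\tau_d),\qquad U(b)-U(b')=O_P(|b-b'|\,\tau_d). \tag{14}$$

Indeed, $|x_k(b)|\le CR_k$ and $|x_k(b)-x_k(b')|\le C|b-b'|R_k$. If $d>\kappa$, sum absolute values and use (5) and Lenglart's inequality.

If $d<\kappa$, let $\mathcal Tg(x)=\mathbb Eg(A_1x+B_1v_1+\epsilon_1)$. On polynomials of degree at most $d$ this operator is triangular. Its diagonal entries $\mathbb EA_1^j$ differ from one for $1\le j\le d$. Hence $\mathbb E\Phi(x,\omega_1;b)=\mu(b)+g(x)-\mathcal Tg(x)$ for some $g$ of degree at most $d$, with coefficients polynomial in $b$. Then

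$$\Phi(x_k,\omega_k;b)-\mu(b)+g(y_k)-g(x_k)$$

is a martingale difference with conditional variance at most $CR_k^{2d}$. Its difference between $b$ and $b'$ has conditional variance at most $C|b-b'|^2R_k^{2d}$. The $g$ terms telescope. Since $2d\ne\kappa$, estimate (6) holds without the logarithm and proves (14).

Apply this to each $f_l$, with centering $\mu_l(b)$, and define

$$F_l(b)=\frac{1}{\tau_{d_l}}\Big(\sum_kf_l(y_k,x_k,v_k)-N\mu_l(b)\Big),\qquad V(b)=\big(F_1(b),\dots,F_M(b),y_N\big).$$

Then

$$V(b)=O_P(1),\qquad V(b)-V(b')=O_P(|b-b'|). \tag{15}$$

**Step 3: smoothing in one direction.** Fix a gain vector $b^0$ and write $F=F(b^0)$. The matrices $\Gamma(F)$ are tight. We claim that every weak limit point $\Gamma_\infty$ satisfies

$$\mathbb P(\lambda^\top\Gamma_\infty\lambda>0)\ge\pi_{\min}:=\min_i\pi_i\qquad\text{for each }\lambda\ne0. \tag{16}$$

Write $f^{[d]}=\sum_{l:d_l=d}\lambda_lf_l$. There are three cases.

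*Case 1: $f=\sum_{2d<\kappa}f^{[d]}$ is nonzero.* The polynomial

$$\chi=(\partial_yf)(y,x,v)+(\partial_xf)(y',y,v')$$

is nonzero. Otherwise $\partial_yf=g'(y)$ and $\partial_xf=-g'(x)$ for some $g$, so that $f\in\mathcal Z$.

Differentiation in $y_k$ with the other outputs fixed is the operator $\partial_{\epsilon_k}-A_{k+1}\partial_{\epsilon_{k+1}}$. Applied to $\sqrt N\,\lambda^\top F$, it gives the value $\chi_k$ of $\chi$ at time $k$, plus a term that tends to zero in probability uniformly in $k$. This is because $\sqrt N/Y^d\to0$ when $2d>\kappa$. Therefore

$$C\,|\nabla(\lambda^\top F)|^2\ge\frac1N\sum_{k<N}\min(1,\chi_k^2)-o_P(1).$$

The five arguments of $\chi$ have a joint stationary density, so the average has a positive limit. Thus (16) holds with probability one.

In the other two cases only degrees with $2d>\kappa$ occur. Let $\varphi_d(\delta,v,\epsilon)$ be the coefficient of $x^d$ in $f^{[d]}(a_\delta x+b^0_\delta v+\epsilon,x,v)$. Apply (14) to the terms of lower degree. This shows that, up to a constant and an $o_P(1)$ polynomial, $\lambda^\top F$ equals

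$$\Psi=\sum_k\phi(x_k/Y,\omega_k),\qquad\phi(X,\omega)=\sum_dX^d\varphi_d(\omega).$$

By (12) and (13), it is enough to find a derivative $\partial^\alpha\Psi$, with $\alpha\ne0$ chosen using $\delta$, that stays away from zero with limiting probability arbitrarily close to $\pi_{\min}$ or larger. We use Lemma 2 with $K=1$, $T=T_1$ and $\varrho$ small.

*Case 2: on some mode $i$, $\phi$ depends on $\epsilon$.* Lemma 2(c) gives

$$\partial_{\epsilon_{T+1}}\Psi=(\partial_\epsilon\phi)(y_T/Y,\omega_{T+1})+O_P(1/Y).$$

On $\mathcal E\cap\{\delta_{T+1}=i\}$, the first term is a fixed nonzero polynomial in $(y_T/Y,v_{T+1},\epsilon_{T+1})$. On $\mathcal E$, its first argument is tight and has density at most $C/\varrho$. The other two arguments are independent of the past and have fixed densities. The polynomial is therefore close to zero only with small probability. Letting $\varrho\downarrow0$ proves (16).

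*Case 3: $\phi$ does not depend on $\epsilon$.* Let $d$ be the largest degree that occurs, and let $j$ be a starting time in the definition of $T$. On $\mathcal E$,

$$\frac{\partial_{\epsilon_j}^d\Psi}{d!}=Y^{-d}\sum_{k=j+1}^N(A_{j+1}\cdots A_{k-1})^d\varphi_d(\omega_k)=\Xi+\Big(\frac{A_{j+1}\cdots A_T}{Y}\Big)^d\big(Z+o_P(1)\big).$$

Here $\Xi$ is determined by time $T\le N/2$. The variable $Z$ is independent of that past and is distributed as $\sum_{k\ge1}(A_1\cdots A_{k-1})^d\varphi_d(\omega_k)$. Its factor has modulus at least $\varrho^d$, so it suffices to show that $Z$ has no atoms.

We use the classical argument for such series [19]. Suppose that $Z$ has atoms, and consider the finite set of its heaviest ones. We have $Z\overset{d}{=}\varphi_d(\omega_1)+A_1^dZ'$, where $Z'$ is an independent copy and $A_1\ne0$. So the map $z\mapsto(z-\varphi_d(\omega_1))/A_1^d$ a.s. permutes that set. Since some $|a_i|\ne1$, the set is a single point $z$.

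It follows that $\varphi_d=z(1-a_\delta^d)$ a.s., and hence identically, because $v$ has a density. Then $f^{[d]}-z(x^d-y^d)$ has growth degree below $d$. This contradicts the choice of basis and proves (16).

**Step 4: smoothing in all directions.** Divide the record into $K+1$ blocks, the first $K$ having length $N'=\lfloor N/(K+1)\rfloor$. Restart the output at zero in each block. The effect of a restart decays exponentially a.s., so each unnormalized sum changes by $O_P(1)$. Thus $V=V(b^0)$ and its gradient change by $o_P(1)$.

After the restarts, the first $K$ blocks are independent and do not affect $y_N$. Also $\partial_{\epsilon_N}V\to(0,\dots,0,1)$ in probability. Hence

$$\Gamma(V)\succeq\begin{pmatrix}\Lambda\big(\sum_{i\le K}\Gamma^{(i)}\big)\Lambda&0\\0&1\end{pmatrix}+o_P(1).$$

Here the $\Gamma^{(i)}$ are independent copies of $\Gamma(F)$ for sample size $N'$. The diagonal matrix $\Lambda$ accounts for the change of normalization and has a positive definite limit.

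Pass to a weak limit along a subsequence. By (16), each new summand reduces a nontrivial kernel of the preceding sum with conditional probability at least $\pi_{\min}$. The limit of $\Gamma(V)$ is therefore singular with probability at most $\mathbb P(\operatorname{Bin}(K,\pi_{\min})<M)$. Let $K\to\infty$. We conclude that $\det\Gamma(V)$ is bounded away from zero in probability. By Markov's inequality, so is $\mathbb E[\det\Gamma(V)\mid\delta,u]$.

**Step 5: total variation.** By (15), Step 4 and Lemma 3, applied conditionally on $(\delta,u)$,

$$\lim_{b\to b^0}\ \limsup_N\ d_{TV}\big((V(b),u,\delta),(V(b^0),u,\delta)\big)=0 .$$

The vector $S_{N,D}$ is a function of $(V(b),u)$, and this function depends on $b$ only through the numbers $\mu_l(b)$. Consequently $\limsup_Nd_{TV}(\mathcal L_{N,b},\mathcal L_{N,b'})\le\eta$ whenever $b,b'$ are sufficiently close to $b^0$ and

$$\mu_l(b)=\mu_l(b')\quad\text{for all }l. \tag{17}$$

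If $\kappa<1$, every $\mu_l$ is zero by definition. This proves (a).

**Step 6: matching the means.** Rescaling the output shows that the two formulations of (b) are equivalent. Fix $\sigma$ and take $b^0=0$, $b=th$ and $b'=-th$. It remains to check (17).

By Step 1, a polynomial of growth degree below $\kappa<n$ is a combination of two kinds of terms:

- monomials of degree $m<\kappa$ in $(y,x)$;
- when $\kappa>n-1$, polynomials $P(y,x)\psi(v)$.

Changing $b$ to $-b$ changes the stationary law by $(y,x,v)\mapsto(-y,-x,v)$. So it suffices to show that the terms that are odd in $(y,x)$ have mean zero.

Write $y=Ax+e$ with $e=th_\delta v+\epsilon$. In the stationary regime, $x$ is independent of $(\delta,v,\epsilon)$. Since $h_i^2=1$ and the noise is symmetric, for odd $l$ and any polynomial $g$,

$$\mathbb E[g(A)e^l\mid v]\ \text{ is a multiple of }\ \sum_i\pi_ih_ig(a_i). \tag{18}$$

Lagrange interpolation gives $\sum_ia_i^j/P'(a_i)=0$ for $0\le j\le n-2$. By (3), the sum in (18) therefore vanishes when $\deg g\le n-2$ for even $n$, and when $\deg g\le n-3$ for odd $n$. For odd $n$ it also vanishes for $g=P'$, because $\sum_i(a_i-\bar a)=0$.

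Let $m=\alpha+\beta<\kappa$ be odd. Then $m\le n-1$ for even $n$, and $m\le n-2$ for odd $n$. Expand $(Ax+e)^\alpha x^\beta$. Every term with an odd power of $e$ has degree at most $m-1$ in $A$, so its conditional mean vanishes. Thus $\mathbb E[y^\alpha x^\beta\mid v]$ is a combination of odd moments of $x$ of order at most $m$.

Taking $\beta=0$ and using stationarity expresses $(1-\mathbb EA^m)\,\mathbb Ex^m$ through lower odd moments. By induction all these moments vanish. Hence so do the means of all odd monomials of the first kind.

Finally, let $n$ be odd and $\kappa>n-1$. Then

$$P(Ax+e,x)=\sum_{l=1}^n\frac{\partial_y^lP(A,1)}{l!}\,e^lx^{n-l}.$$

For even $l$ we have $\mathbb Ex^{n-l}=0$. For odd $l$, the polynomial $\partial_y^lP(\cdot,1)$ is either $P'$ or has degree at most $n-3$, so (18) vanishes. Hence $P(y,x)\psi(v)$ has mean zero. This proves (17), and with it (b). ∎

### A.6 Proof of Theorem 4

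**The choice in Step 1.** If $\kappa\le2n-2$, Lemma 2 shows that $\sum_kx_k^{2n}$ is at least of order $Y^{2n}\ge N^{1+1/(n-1)}$ in probability. So Steps 2 and 3 are used with probability tending to one.

If $\kappa\ge2n$, then for every $q\in[1,2n)$,

$$\sum_kx_k^{2n}\le\Big(\sum_k|x_k|^q\Big)^{2n/q}=O_P(N^{2n/q}).$$

So Algorithm 1 is used with probability tending to one.

Algorithm 1 is consistent for $\kappa>2n-2$. The parameters are continuous functions of the coefficients near $p$: the $a_i$ are the simple roots of $p(\cdot,1,0)$, and $b_i=-\partial_vp(a_i,1,0)/P'(a_i)$. It remains to prove that Steps 2 and 3 are consistent for $n<\kappa<2n$.

**The poles.** Since $d(P)=n-1$, estimate (5) and Lenglart's inequality give

$$\sum_kP(y_k,x_k)^2=O_P(N\log N+Y^{2n-2}).$$

By minimality, the same bound holds for $\hat P$, and hence for $\hat P-P$.

At the times $k=T_i+1$ of Lemma 2, $|x_k|$ is of order $Y$ and $y_k/x_k-A_k$ is small, with high probability. For large $K$, all modes occur at these times with high probability. The polynomial $(\hat P-P)(\cdot,1)$ has degree below $n$, so its values near the $n$ poles control its coefficients. Therefore

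$$|\hat P-P|=O_P\big((\sqrt{N\log N}+Y^{n-1})\,Y^{-n}\big)=o_P(1),$$

and the estimated poles converge.

**The gains.** First use $xP$ in place of $x\hat P$. Every statistic in Step 3 then has growth degree at most $n<\kappa$. Its sample average converges to the expectation in (4).

In each equation $m-l$ is even, so $\mathbb Ex^{m-l}>0$. For each $l$, the polynomials $\partial_y^lg(\cdot,1)$ form a basis of the polynomials of degree below $n$. The limiting linear systems for $\pi_i$ and $\pi_ib_i$ are therefore nonsingular.

Using $x\hat P$ instead changes one sample average by at most $C|\hat P-P|\,N^{-1}\sum_{k\le N+1}R_k^{n+1}$. Up to logarithmic factors, this is

$$O_P\Big(\frac{\sqrt N}{Y^n}+\frac1Y+\frac Y{\sqrt N}+\frac{Y^n}N\Big).$$

Each term is a negative power of $N$, because $2\le n<\kappa<2n$. The estimates of $\pi_i$ and $\pi_ib_i$ thus converge in probability, and so do their ratios. ∎
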